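\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator*{\Res}{Res}

\title{A short proof of the average entropy formula of the Bogoliubov-Kubo-Mori ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bogoliubov-Kubo-Mori (BKM) ensemble is the model of random quantum states defined by the Hessian of von Neumann entropy. Its exact average entropy was found by Sohail and Wei through triangular factorization of a moment matrix, and was rederived by Huang, Wei, Wei, and Forrester from a Toda equation. We give a short self-contained proof of this formula, and of the underlying formula for spectral moments, for every dimension $m\geq1$ and every parameter $\alpha>-1$. The proof uses the Vandermonde determinant, the residue theorem, and the Leibniz rule, and does not require the value of the normalization constant.
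\end{abstract}

\noindent\textbf{Keywords:} Bogoliubov-Kubo-Mori ensemble; random states; spectral moments; Vandermonde determinant; von Neumann entropy

\section{Introduction and main results}\label{sec:main}
Ensembles of random states describe how much entanglement a quantum system typically carries. If one part of a bipartite pure state has the $m\times m$ reduced density matrix $\rho$ with eigenvalues $\lambda_1,\dots,\lambda_m$, its entanglement with the other part is quantified by the von Neumann entropy
\begin{equation}\label{eq:S}
S=-\sum_{i=1}^{m}\lambda_i\ln\lambda_i.
\end{equation}
The average of $S$ is known exactly for the Hilbert-Schmidt ensemble~\cite{Page93,Foong94,Ruiz95} and for the Bures-Hall ensemble~\cite{Kumar19,Wei20}.

Miller~\cite{Miller25} introduced a further ensemble by taking the volume element of the Bogoliubov-Kubo-Mori (BKM) metric, which is the Hessian of $-S$. We consider its one-parameter extension~\cite{SW26}. Throughout, $m\geq1$ is an integer, $\alpha>-1$ is real, and
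\begin{equation}\label{eq:par}
c=\alpha+1,\qquad \beta=m\left(\alpha+\frac{m+1}{2}\right).
\end{equation}
For $x\in\mathbb{R}_+^m=(0,\infty)^m$, write $\ln x=(\ln x_1,\dots,\ln x_m)$ and
\begin{equation}\label{eq:w}
w(x)=\Delta(x)\,\Delta(\ln x)\prod_{i=1}^{m}x_i^{\alpha},\qquad
\Delta(x)=\prod_{1\leq i<j\leq m}(x_j-x_i)=\det\left(x_i^{j-1}\right)_{i,j=1}^{m}.
\end{equation}
The weight $w$ is positive whenever the $x_i$ are distinct. The BKM ensemble and its unconstrained version are the probability distributions on $\mathbb{R}_+^m$ given respectively by
\begin{align}
f(\lambda)&\propto\delta\left(1-\lambda_1-\dots-\lambda_m\right)w(\lambda),\label{eq:f}\\
g(x)&\propto\ee^{-x_1-\dots-x_m}\,w(x).\label{eq:g}
\end{align}
Miller's ensemble is the case $\alpha=-1/2$. We leave the eigenvalues unordered, which does not affect averages of symmetric functions.

The purpose of this work is to give a simple proof of the two main results of Sohail and Wei~\cite{SW26}. The first concerns the spectral moments
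\begin{equation}\label{eq:R}
R_l=\sum_{k=1}^{m}x_k^{l}.
\end{equation}

\begin{proposition}\label{p:R}
Let $m\geq1$ and $\alpha>-1$. For every real $l>-\alpha-1$, and in particular for every $l\geq0$, the unconstrained BKM ensemble~\eqref{eq:g} satisfies
\begin{equation}\label{eq:res}
l\,\E[R_l]=\Res_{z=0}\left(1+\frac{l}{z}\right)^{m}G_l(z),\qquad G_l(z)=\frac{\Gamma(c+z+l)}{\Gamma(c+z)}.
\end{equation}
Explicitly, with the convention $0^0=1$,
\begin{equation}\label{eq:sum}
\E[R_l]=\sum_{i=0}^{m-1}\binom{m}{i+1}\frac{l^{i}}{i!}\,\frac{\mathrm{d}^{i}}{\mathrm{d}\alpha^{i}}\frac{\Gamma(\alpha+l+1)}{\Gamma(\alpha+1)}.
\end{equation}
\end{proposition}

Proposition~\ref{p:R} is proved in Section~\ref{sec:P}. Its derivative at $l=1$ is the main result, which involves the polygamma functions $\psi_i=(\ln\Gamma)^{(i+1)}$.

\begin{corollary}\label{c:S}
Let $m\geq1$ and $\alpha>-1$. Over the BKM ensemble~\eqref{eq:f},
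\begin{equation}\label{eq:main}
\E[S]=\psi_0(\beta+1)-\frac{1}{\beta}\left(\sum_{i=0}^{m-1}\binom{m}{i+1}\frac{1}{i!}\left(\alpha+\frac{m+1}{i+2}\right)\psi_i(\alpha+1)+\frac{m(m+1)}{2}\right).
\end{equation}
\end{corollary}

Corollary~\ref{c:S} is proved in Section~\ref{sec:C}. For example, a qubit drawn from Miller's ensemble ($m=2$, $\alpha=-1/2$) has $\E[S]=2\ln2-\pi^2/8$.

We know of two earlier proofs. Sohail and Wei~\cite{SW26} use Andr\'eief's identity and Jacobi's formula to write $\E[R_l]$ as $\tr\left(A^{-1}(\alpha)A(\alpha+l)\right)$, where $A$ is a matrix of derivatives of gamma functions. They then find an LU decomposition of $A$, establish an identity for each triangular factor, and reduce a double sum. Huang, Wei, Wei, and Forrester~\cite[Section~2.3]{HWWF26} derive a two-dimensional Toda equation for a tau function of the Muttalib-Borodin ensemble. With the help of a cumulant identity, the known normalization constant, and a limit in the deformation parameter, they obtain a differential-difference equation in $\alpha$ and $m$, which they solve by Laguerre polynomials of a differential operator.

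The proof below inverts no matrix and solves no recurrence. We remove the factor $\Delta(\ln x)$ from the weight and give each eigenvalue its own exponent $\alpha+t_i$. The resulting integral $Z(t)$ is $\Delta(t)$ times a product of gamma functions, and inserting $R_l$ into the integral multiplies it by an explicit smooth function of $t$. The factor $\Delta(\ln x)$ is restored by applying the operator $\Delta(\partial/\partial t)$ at $t=0$. The order of this operator equals the order to which $Z$ vanishes there, so the smooth function is never differentiated, and its value at $t=0$ is $\E[R_l]$.

The tools are known, and our contribution is their combination into a proof of~\eqref{eq:sum} and~\eqref{eq:main}. Separating the trace, as in Lemma~\ref{l:trace}, is the usual first step~\cite{Page93}, and we follow~\cite{SW26} in reaching the entropy through spectral moments. The integral of Lemma~\ref{l:Z} is classical. It normalizes the triangular matrix ensembles of Forrester and Wang~\cite[Corollary~2.8]{FW17}, which extend those of Cheliotis~\cite{Cheliotis18} and contain~\eqref{eq:g} as the confluent case; a double contour integral for their correlation kernel is also given in~\cite{FW17}. Generating $R_l$ by shifts of exponents and collecting the shifts in a contour integral is the difference operator method of Borodin and Corwin~\cite{BC14}. The version closest to ours is that of Ahn~\cite[Section~2]{Ahn22} for products of random matrices, and contour integrals of the same shape appear in the work of Br\'ezin and Hikami~\cite{BH97} on Gaussian matrices with a source. No result of these papers is assumed in Section~\ref{sec:proof}.

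Appendix~\ref{app}, which is not needed for the main results, shows that shifting exponents also recovers the average entropies of the Hilbert-Schmidt and Bures-Hall ensembles.

\section{Derivation of the moment and entropy formulas}\label{sec:proof}
Section~\ref{sec:aux} contains two elementary integrations. The proofs of Proposition~\ref{p:R} and Corollary~\ref{c:S} follow in Sections~\ref{sec:P} and~\ref{sec:C}.

\subsection{Preliminaries}\label{sec:aux}
Once the Vandermonde factors are expanded, each integral over $\mathbb{R}_+^m$ in this section is a finite linear combination of products of the integrals $\int_0^\infty y^{s-1}(\ln y)^n\ee^{-y}\dd y=\Gamma^{(n)}(s)$ with $s>0$. It therefore converges absolutely and may be differentiated in the exponents under the integral sign.

The first lemma relates averages over the two ensembles~\eqref{eq:f} and~\eqref{eq:g}.

\begin{lemma}\label{l:trace}
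For $l>0$,
\begin{equation}\label{eq:trace}
\E[R_l]=\frac{\Gamma(\beta+l)}{\Gamma(\beta)}\,\E\left[\sum_{k=1}^{m}\lambda_k^{l}\right].
\end{equation}
\end{lemma}

\begin{proof}
Put $x=R\lambda$ with $R=x_1+\dots+x_m$. The Jacobian is $R^{m-1}$ and $w$ is homogeneous of degree $\beta-m$, so
\begin{equation}\label{eq:polar}
\ee^{-R}w(x)\dd x=R^{\beta-1}\ee^{-R}\dd R\cdot w(\lambda)\dd\lambda_1\cdots\mathrm{d}\lambda_{m-1}.
\end{equation}
Thus $\lambda$ has the law~\eqref{eq:f} and $R$ is an independent gamma variable of shape $\beta$. Now take the average of $R_l=R^l\sum_k\lambda_k^l$.
\end{proof}

The second lemma evaluates the integral with separate exponents and no logarithms.

\begin{lemma}\label{l:Z}
For $t_1,\dots,t_m>-c$,
\begin{equation}\label{eq:Z}
Z(t):=\int_{\mathbb{R}_+^m}\Delta(x)\prod_{i=1}^{m}x_i^{\alpha+t_i}\ee^{-x_i}\dd x=\Delta(t)\prod_{i=1}^{m}\Gamma(c+t_i).
\end{equation}
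\end{lemma}

\begin{proof}
Integrating the determinant in~\eqref{eq:w} row by row gives $Z(t)=\det\left(\Gamma(c+t_i+j-1)\right)_{i,j=1}^m$. Take the factor $\Gamma(c+t_i)$ out of row $i$. Column $j$ then consists of the values at $t_1,\dots,t_m$ of one monic polynomial of degree $j-1$, so column operations reduce the determinant to $\Delta(t)$.
\end{proof}

\subsection{Proof of Proposition~\ref{p:R}}\label{sec:P}
\begin{proof}
Fix $0<r<\min\{c,c+l\}$, so that $G_l$ is holomorphic in a neighborhood of the disc $|z|\leq r$. The function
\begin{equation}\label{eq:H}
H(t)=\frac{1}{2\pi\mathrm{i}}\oint_{|z|=r}G_l(z)\prod_{j=1}^{m}\left(1+\frac{l}{z-t_j}\right)\mathrm{d}z
\end{equation}
is smooth on the cube $(-r,r)^m$, and $H(0)$ is the residue in~\eqref{eq:res}. Let $e_1,\dots,e_m$ be the standard basis of $\mathbb{R}^m$. When the $t_j$ are distinct, the residue theorem and Lemma~\ref{l:Z} give
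\begin{equation}
H(t)=l\sum_{k=1}^{m}G_l(t_k)\prod_{j\neq k}\frac{t_k+l-t_j}{t_k-t_j}=l\sum_{k=1}^{m}\frac{Z(t+le_k)}{Z(t)}.
\end{equation}
Hence, by continuity, on the whole cube
\begin{equation}\label{eq:key}
l\sum_{k=1}^{m}Z(t+le_k)=Z(t)H(t).
\end{equation}

We apply the operator
\begin{equation}
D=\prod_{1\leq i<j\leq m}\left(\frac{\partial}{\partial t_j}-\frac{\partial}{\partial t_i}\right)
\end{equation}
to~\eqref{eq:key} and set $t=0$. In the integral~\eqref{eq:Z}, each $\partial/\partial t_i$ brings down a factor $\ln x_i$, so
\begin{equation}\label{eq:DZ}
DZ(t)=\int_{\mathbb{R}_+^m}w(x)\prod_{i=1}^{m}x_i^{t_i}\ee^{-x_i}\dd x.
\end{equation}
In particular $DZ(0)>0$ and $DZ(le_k)=DZ(0)\,\E[x_k^l]$. The left side of~\eqref{eq:key} therefore yields $DZ(0)\,l\,\E[R_l]$.

For the right side, note that every term of $D$ has order $\binom m2$. All derivatives of $Z$ of lower order vanish at $0$, because $Z$ is a smooth multiple of the homogeneous polynomial $\Delta(t)$ of degree $\binom m2$. In the Leibniz expansion of $D(ZH)(0)$, only the terms with every derivative on $Z$ survive, and they add up to $DZ(0)H(0)$. Cancelling $DZ(0)$ gives $l\,\E[R_l]=H(0)$, which is~\eqref{eq:res}.

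By the binomial theorem, the residue in~\eqref{eq:res} equals $\sum_{i=0}^{m-1}\binom{m}{i+1}l^{i+1}G_l^{(i)}(0)/i!$. Since $G_l(z)$ depends on $\alpha$ and $z$ only through $\alpha+z$, division by $l$ gives~\eqref{eq:sum} for $l\neq0$. For $l=0$, both sides of~\eqref{eq:sum} equal $m$.
\end{proof}

\subsection{Proof of Corollary~\ref{c:S}}\label{sec:C}
\begin{proof}
We differentiate~\eqref{eq:res} in $l$ at $l=1$. By Lemma~\ref{l:trace}, the left side gives
\begin{equation}\label{eq:left}
\beta\left(1+\psi_0(\beta+1)-\E[S]\right).
\end{equation}
Differentiation under the average is allowed because $y^l\ln y$ is bounded for $0<y\leq1$ and $l\geq1/2$.

The right side is an integral over a fixed circle, so it may be differentiated under the residue sign. Since $G_1(z)=c+z$ and
\begin{equation}
\left.\frac{\partial G_l(z)}{\partial l}\right|_{l=1}=(c+z)\psi_0(c+z+1)=1+(c+z)\psi_0(c+z),
\end{equation}
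its derivative is
\begin{equation}\label{eq:right}
\Res_{z=0}\left[\frac{m(c+z)}{z}\left(1+\frac1z\right)^{m-1}+\left(1+\frac1z\right)^{m}+\left(1+\frac1z\right)^{m}(c+z)\psi_0(c+z)\right].
\end{equation}
The first two terms contribute $m(c+m-1)+m=\beta+m(m+1)/2$. In the third, insert the Taylor series $\psi_0(c+z)=\sum_{i\geq0}\psi_i(c)z^i/i!$. By Pascal's rule, the coefficient of $\psi_i(c)/i!$ in the residue is
\begin{equation}
c\binom{m}{i+1}+\binom{m}{i+2}=\alpha\binom{m}{i+1}+\binom{m+1}{i+2}=\binom{m}{i+1}\left(\alpha+\frac{m+1}{i+2}\right),
\end{equation}
which vanishes for $i\geq m$. Equating~\eqref{eq:left} and~\eqref{eq:right} and solving for $\E[S]$ gives~\eqref{eq:main}.
\end{proof}

\begin{remark*}
The normalization constant $DZ(0)$ cancelled in the proof, but the same Leibniz argument evaluates it:
\begin{equation}
DZ(0)=\Gamma(c)^m\,D\Delta=\Gamma(c)^m\,m!\prod_{j=0}^{m-1}j!.
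\end{equation}
The last step holds because $\Delta$ is a sum of $m!$ distinct monomials with coefficients $\pm1$, whose exponents are the permutations of $0,1,\dots,m-1$. Division by $m!$ gives the constant $C(\alpha)$ of~\cite{SW26}, where the eigenvalues are ordered.
\end{remark*}

\appendix
\numberwithin{equation}{section}
\section{Other random state ensembles}\label{app}
Replacing $\Delta(\ln x)$ in~\eqref{eq:w} by
\begin{equation}
K(x)=\Delta(x)\qquad\text{or}\qquad K(x)=\prod_{1\leq i<j\leq m}\frac{x_j-x_i}{x_j+x_i}
\end{equation}
gives the Hilbert-Schmidt or the Bures-Hall ensemble. Here $K$ is antisymmetric and homogeneous of degree $\kappa=\binom m2$ or $\kappa=0$, respectively. With $b=\beta+\kappa$, the known average entropies~\cite{Page93,Foong94,Ruiz95,Kumar19,Wei20} both read
\begin{equation}\label{eq:other}
\E[S]=\psi_0(b+1)-\psi_0(\alpha+m+1)-\frac{\kappa}{b}.
\end{equation}
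Sohail and Wei~\cite{SW26} proposed rederiving these formulas from the eigenvalue densities, and noted that their common term $\psi_0(\alpha+m+1)$ lacked an explanation. A rederivation by Toda equations is in~\cite{HWWF26}. We give one by shifting exponents, valid for $m\geq1$ and $\alpha>-1$, which accounts for the common term.

As verified below, both choices of $K$ satisfy, for all $a\in\mathbb{R}_+^m$,
\begin{align}
\int_{\mathbb{R}_+^m}K(x)\prod_{i=1}^{m}x_i^{a_i-1}\ee^{-x_i}\dd x&=K(a)\prod_{i=1}^{m}\Gamma(a_i),\label{eq:K1}\\
\sum_{k=1}^{m}a_k\,(\partial_kK)(a+e_k)&=\kappa K(a).\label{eq:K2}
\end{align}
When $K(x)\Delta(x)$ is integrated against a symmetric function, antisymmetry of $K$ allows us to replace $\Delta(x)$ by $m!\prod_i x_i^{i-1}$. So~\eqref{eq:K1} gives, for $l>0$,
\begin{equation}\label{eq:KR}
\E[R_l]=\sum_{k=1}^{m}\frac{\Gamma(a_k+l)}{\Gamma(a_k)}\,\frac{K(a+le_k)}{K(a)},\qquad a_i=\alpha+i.
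\end{equation}
The proof of Lemma~\ref{l:trace} applies with $b$ in place of $\beta$. It shows that at $l=1$ the left side of~\eqref{eq:KR} has value $b$ and derivative $b\left(\psi_0(b+1)-\E[S]\right)$. On the right side, $K(a+e_k)=0$ for $k<m$, since $a_k+1=a_{k+1}$. The term $k=m$ thus equals $b$ at $l=1$. Differentiating the gamma factors therefore contributes $b\,\psi_0(\alpha+m+1)$, while differentiating $K$ contributes $\kappa$ by~\eqref{eq:K2}. This proves~\eqref{eq:other}. The common term arises because only the largest exponent can be raised by one without meeting another.

\subsection{Hilbert-Schmidt ensemble}
Identity~\eqref{eq:K1} is Lemma~\ref{l:Z} with $t_i=a_i-c$. The left side of~\eqref{eq:K2} is an antisymmetric polynomial of degree at most $\kappa$, hence a constant multiple of $\Delta(a)$. Its part of degree $\kappa$ is $\sum_k a_k\partial_k\Delta(a)=\kappa\Delta(a)$, which fixes the constant.

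\subsection{Bures-Hall ensemble}
Let $p(u,v)=(v-u)/(v+u)$. Schur's identity~\cite{Schur11} states that $K(x)=\Pf\left(p(x_i,x_j)\right)_{i,j=1}^m$ for even $m$. For odd $m$, apply it in $m+1$ variables and let $x_{m+1}\to\infty$. In either case $K$ is a signed sum of products of factors $p(x_i,x_j)$ in disjoint pairs of variables; the same identity is used for the normalization constant in~\cite{Kumar19}. It thus suffices to check~\eqref{eq:K1} and~\eqref{eq:K2} for $m=2$ and $K=p$. The first holds because $x_i/(x_1+x_2)$ has mean $a_i/(a_1+a_2)$ for independent gamma variables $x_1,x_2$ of shapes $a_1,a_2$. The second holds because its two terms are $\mp2a_1a_2/(a_1+a_2+1)^2$.

\end{document}
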